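\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\def\endprf{{$\hfill\square$}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\st}{\operatorname{st}}
\allowdisplaybreaks

\begin{document}

\title{Nearly Tight Triggering Bounds for High-Accuracy Smooth Resource Allocation over Time-varying Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines, up to factors polylogarithmic in the number $N$ of nodes, how many triggerings (newly issued messages) are needed for high-accuracy smooth convex resource allocation over a digraph whose links may be absent for arbitrarily long times. Let $T=R\sqrt{L/\epsilon}$, where $\epsilon$ is the cost error, $R$ is a known bound on the total amount of resource to be moved, and $1/L$ is the sum of the reciprocal Lipschitz constants of the gradients. If the links are known and all of them recur, the optimal expected count is $\Gamma T$. Here $\Gamma$ is the maximum, over node sets $S$, of the size of the smallest strongly connected set containing $S$ divided by $\sqrt{|S|}$. Every schedule that ignores the problem data, even a random one, needs $NT$. Event-triggering therefore saves the factor $N/\Gamma$, which is constant on a ring and of order $\sqrt N$ on a square grid. If only infinite joint strong connectivity is known, the optimal number of triggerings that carry new vectors is $NT$. The protocols use node indices, a coordinating node and shared randomness. The lower bounds concern linear-span protocols, and the bounds match when $T\ge 30N^2$ and the dimension is at least $T\sqrt N$.
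\end{abstract}

\section{Introduction}

A basic task in networked control is to divide a resource among $N$ nodes so that the sum of their private costs is minimal. Because messages are expensive, many algorithms let a node speak only when a local test is met \cite{su,kia,lishi}. Su, Li, Gupta and Chesi \cite{su} treat strictly convex costs with Lipschitz gradients over balanced digraphs that may stay disconnected for arbitrarily long times. From passivity indices they derive a periodic scheme and an event-triggered scheme. In their simulation the latter uses between 13 and 337 triggerings per node in place of 3000 samples, but their guarantees are only asymptotic. Under such weak connectivity no algorithm can promise a convergence time. It can, however, promise a number of triggerings. How small can this number be on a given network, and how much of the saving requires events?

Existing complexity results answer neither question. Lazy aggregation provably improves on gradient descent over a star when the smoothness constants differ \cite{lag}, but this is a comparison with one algorithm. The optimal number of communication rounds has been studied thoroughly \cite{arjevani,scaman,yarmoshik}, and running time under bandwidth limits is treated in \cite{tyurin}. In a round, however, all $N$ nodes speak. Individual messages are counted in \cite{dadao}, where the bounds are at least of order $N\sqrt K$ for condition number $K$. On a star or a complete graph, sampling the nodes lowers this to $N+\sqrt{NK}$ \cite{katyusha,woodworth}; see also \cite{hendrikx}. A leading factor $\sqrt N$ also appears in \cite{ball} for minimizing a maximum of smooth functions, a problem close to the dual of ours. These sampling results take direct access to each node for granted. Routing every sample separately across a square grid multiplies the count by $\sqrt N$ and cancels the gain.

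In this work, we answer both questions on every strongly connected digraph, balanced or not, for convex costs with Lipschitz gradients. Let $T$ and $\Gamma$ be as in \eqref{eq:T} and \eqref{eq:Gamma} below. For linear-span protocols, with $T\ge30N^2$ and dimension at least $T\sqrt N$, the optimal worst-case expected counts are as follows, up to powers of $\log N$:
\begin{itemize}
\item $\Gamma T$ triggerings, if the links are known and recur;
\item $NT$ triggerings in the same setting, if the schedule may not depend on the problem data;
\item $NT$ triggerings that carry new vectors, if the graph is unknown and merely infinitely jointly strongly connected.
\end{itemize}
None of the bounds depends on the lengths of the disconnections. On a square grid with a common Lipschitz constant $l$, the first count is $R\sqrt{l/\epsilon}$ for the whole network, the same as for two nodes. Unlike the dynamics of \cite{su}, our protocols use node indices, a coordinating node, shared randomness and a known bound $R$. Local computation is not charged.

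The main upper bound rests on two steps. First, collecting a sum from $b$ nodes costs $O(\Gamma\sqrt b)$ triggerings, so we need an accelerated method whose batch sizes $b_t$ make $\sum_t\sqrt{b_t}$ small. The same cost model arises in quantum optimization, where a method with one snapshot leaves a factor $N^{1/3}$ \cite{quantum}. We reduce this factor to a polylogarithm by combining the binary-tree gradient estimator of \cite{asi} (see also \cite{snvrg}) with a multiplier of Zames--Falb type \cite{zames} and a bank of integrators. Their excess of passivity absorbs the sampling error at all time scales at once.

Second, nodes that have far to move should be sampled more often \cite{qu}, and these nodes are not known in advance. A local event rule finds suitable rates. It is built into an accelerated proximal iteration \cite{monteiro} that uses the step damping of \cite{optms} and a hyperbolic potential as in \cite{ghai}.

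The lower bound places parallel copies of Nesterov's chain \cite{nesterov} on pairs of nodes, as in \cite{arjevani,woodworth}. Its new part is a counting argument that ties the progress of the chains to $\Gamma$ on an arbitrary digraph.

Section~\ref{sec:2} describes the model. Section~\ref{sec:3} develops the protocols and the lower bounds. Section~\ref{sec:4} evaluates them on several networks, and Section~\ref{sec:5} states what remains open. The longer proofs are in the Appendix.

\section{Preliminaries and Problem Formulation}\label{sec:2}

\textbf{Notation} The nodes are $1,\dots,N$ with $N\ge2$, and $\|\cdot\|$ is the Euclidean norm. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. A dyadic interval is a set of integers of the form $[a2^j,(a+1)2^j)$ with integers $a,j\ge0$.

\vspace{2mm}
\textbf{Convex function} A convex function is called $l$-smooth if its gradient is $l$-Lipschitz. We use the following standard facts \cite{nesterov,bauschke}. A closed proper convex function is $l$-smooth exactly when its conjugate is $1/l$-strongly convex. If $f$ is $l$-smooth, the map $x\mapsto x-\nabla f(x)/l$ is nonexpansive, and $D_f(x,y)=f(x)-f(y)-\nabla f(y)^\top(x-y)$ satisfies
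\begin{equation}\label{eq:coco}
\|\nabla f(x)-\nabla f(y)\|^2\le 2l\,D_f(x,y).
\end{equation}
Moreover, the closed proper convex function $\psi=(f^*-\frac1{2l}\|\cdot\|^2)^*$ satisfies
\begin{equation}\label{eq:moreau}
f(x)=\min_y\Big\{\psi(y)+\frac l2\|x-y\|^2\Big\},
\end{equation}
and the minimum is attained at $y=x-\nabla f(x)/l$.

\vspace{2mm}
\textbf{Graph theory} Let $\G$ be a strongly connected digraph. For a nonempty node set $S$, let $\st(S)$ be the least size of a set $U\supseteq S$ whose induced subgraph $\G[U]$ is strongly connected. Define
\begin{equation}\label{eq:Gamma}
\Gamma=\max_{S\ne\emptyset}\frac{\st(S)}{\sqrt{|S|}}.
\end{equation}
Taking all nodes for $S$, and using $\st(S)\le N$, gives $\sqrt N\le\Gamma\le N$.

\vspace{2mm}
\textbf{Problem formulation} Node $i$ privately holds a cost $f_i:\mathbb R^m\to\mathbb R$ and a resource $d_i\in\mathbb R^m$. With $d=\sum_id_i$, the problem is
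\begin{equation}\label{eq:problem}
\min_x\ F(x)=\sum_{i=1}^Nf_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^Nx_i=d .
\end{equation}

\begin{assum}\label{as:cost}
Each $f_i$ is convex and $l_i$-smooth, where $l_i>0$. Problem \eqref{eq:problem} has a minimizer $x^*$ with $\sum_i\|x_i^*-d_i\|\le R$.
\end{assum}

Write $F^*=F(x^*)$. For a tolerance $\epsilon>0$, put
\begin{equation}\label{eq:T}
L=\Big(\sum_{i=1}^N\frac1{l_i}\Big)^{-1},\qquad T=R\sqrt{\frac L\epsilon}.
\end{equation}
The links present at the $k$-th sampling instant form a digraph $\G(k)$. We consider two levels of knowledge about these digraphs.

\begin{assum}\label{as:known}
Every $\G(k)$ is a subgraph of a known strongly connected digraph $\G$, and every edge of $\G$ belongs to infinitely many $\G(k)$.
\end{assum}

\begin{assum}\label{as:unknown}
For every $k_0$, the union $\bigcup_{k\ge k_0}\G(k)$ is strongly connected. Nothing else about the graphs is known.
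\end{assum}

Assumption~\ref{as:unknown} is the connectivity hypothesis of \cite{su} with balance removed.

\vspace{2mm}
\textbf{Communication model} Each node keeps a last triggered message, initially empty, made of $O(1)$ vectors in $\mathbb R^m$ and $O(1)$ scalars. At every sampling instant it obtains the last triggered messages of its current in-neighbors. A \emph{triggering} is a replacement of this message. A \emph{data triggering} is one that changes a vector in it. As in \cite{su}, passing an unchanged message over a newly established link is not a triggering.

The nodes know their indices, the numbers $N,R,\epsilon,l_1,\dots,l_N$, and a common random sequence independent of the graphs. A protocol \emph{solves} \eqref{eq:problem} if almost surely it stops with outputs $x_i$ such that $\sum_ix_i=d$ and $F(x)\le F^*+\epsilon$.

\begin{definition}
The memory of node $i$ is the smallest linear subspace that contains $d_i$ and all vectors received so far and is mapped into itself by $\nabla f_i$. In a \emph{span protocol}, every vector that a node sends or outputs lies in its memory.
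\end{definition}

This is the usual kind of model for lower bounds \cite{arjevani,scaman}. It places no restriction on scalar coefficients or on the triggering rule. Proximal steps are allowed, and so are the inverse gradients of \cite{su}, because both are limits of gradient iterations.

\begin{definition}
A protocol is \emph{time-triggered} if, for each graph sequence, the possibly random order in which the nodes trigger does not depend on the $f_i$ and $d_i$. The stopping instant may depend on them.
\end{definition}

Periodic communication, round robin and gossip with fixed probabilities are time-triggered. A protocol without this restriction is called event-triggered.

\section{Main Results}\label{sec:3}

\subsection{The Reduced Problem and Polls}

We first pool the smoothness of all nodes. Let $\psi_i$ correspond to $f_i$ and $l_i$ through \eqref{eq:moreau}, and define
\[
P(y)=\sum_i\psi_i(y_i)+\frac L2\Big\|d-\sum_iy_i\Big\|^2 .
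\]
Put $y_i^0=d_i-\nabla f_i(d_i)/l_i$ and $y_i^*=x_i^*-\nabla f_i(x_i^*)/l_i$.

\begin{lem}\label{lem:reduce}
Let Assumption~\ref{as:cost} hold. For every $y$, the allocation
\begin{equation}\label{eq:output}
x_i=y_i+\frac L{l_i}\Big(d-\sum_jy_j\Big)
\end{equation}
is feasible and $F(x)\le P(y)$. Furthermore, $P(y^*)=F^*=\min P$ and $\sum_i\|y_i^*-y_i^0\|\le R$.
\end{lem}

\textbf{Proof.} The first claim follows from $\sum_iL/l_i=1$ and \eqref{eq:moreau}. It implies $P\ge F^*$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
L\Big\|\sum_iv_i\Big\|^2\le\sum_il_i\|v_i\|^2 .
\end{equation}
Taking $v_i=x_i^*-y_i^*$ gives $P(y^*)\le F^*$. Finally, $\|y_i^*-y_i^0\|\le\|x_i^*-d_i\|$ by nonexpansiveness.\endprf

\vspace{2mm}
In a \emph{poll} of a set $S$, node 1 delivers a query to the members of $S$ and obtains the sum, or the maximum, of their replies. Queries are numbered, and every node must be able to compute $S$ from the query and common information. A \emph{full poll} involves all nodes.

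\begin{lem}\label{lem:poll}
Under Assumption~\ref{as:known}, a poll of $S$ can be completed with at most $3\Gamma\sqrt{|S|}$ triggerings, and a full poll with at most $2N$.
\end{lem}

\textbf{Proof.} By a common rule, choose a strongly connected set $U\supseteq S\cup\{1\}$ with $|U|\le\Gamma\sqrt{|S|+1}$. Choose also a spanning out-tree and a spanning in-tree of $\G[U]$ rooted at node 1. A node of $U$ triggers once when it receives the query. It triggers again to append its partial result, once it also has the results of its children in the in-tree. All tree edges recur, so the poll ends. By then every node of $U$ has received the query and every partial result has been used. The next poll may therefore overwrite them. The count is at most $2|U|$.\endprf

\subsection{Passivity-based Multi-rate Algorithm Design}

Let $\phi_1,\dots,\phi_N$ be convex and 1-smooth, and let $p$ be a probability vector. Suppose that $\phi=\sum_ip_i\phi_i$ is $1/K$-strongly convex, where $K\ge1$. We minimize $\phi$ using many small polls and few large ones.

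Let $H$ be the least positive integer for which $n=2^{H-1}$ satisfies $n\ge18H\sqrt K$. Let $\mathcal D$ be the family of dyadic intervals in $[0,n)$, and let $\nu(s,t)$ be the number of them that contain both $s$ and $t$. In particular $\nu(t,t)=H$. For $t\ge1$, let $\tau_t$ be the largest power of two dividing $t$. Let $S_t$ be a fresh list of $b_t=H\tau_t^2$ independent samples from $p$.

An \emph{epoch} starts from $\lambda_0$ and $\hat G_0=\nabla\phi(\lambda_0)$. For $t=1,\dots,n-1$, it determines $u_t$, $\lambda_t$ and $\hat G_t$, in this order, from
\begin{gather}
u_t=H\hat G_{t-1}+\sum_{s<t}\nu(s,t)\hat G_s,\label{eq:u}\\
\frac{4H}n(\lambda_t-\lambda_0)+\sum_{j\ge0:\,2^j\le\tau_t}(\lambda_t-\lambda_{t-2^j})=-\frac{u_t}{10H},\label{eq:lambda}\\
\hat G_t=\hat G_{t-\tau_t}+\frac1{b_t}\sum_{i\in S_t}\big(\nabla\phi_i(\lambda_t)-\nabla\phi_i(\lambda_{t-\tau_t})\big).\label{eq:est}
\end{gather}
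Its output is $\bar\lambda=\frac1n\sum_{t=0}^{n-1}\lambda_t$.

\begin{thm}\label{thm:epoch}
For $\phi$ as above, an epoch satisfies
\[
\E\,\phi(\bar\lambda)-\min\phi\le\tfrac12\big(\phi(\lambda_0)-\min\phi\big),
\]
and $\sum_{t=1}^{n-1}\sqrt{b_t}=O\big(\sqrt K\log^{5/2}(2K)\big)$.
\end{thm}

\textbf{Proof.} See the Appendix.\endprf

\begin{rem}
The sum in \eqref{eq:u} is a bank of integrators, the $j$-th of which is reset every $2^j$ steps. The sum in \eqref{eq:lambda} is a multiplier under which the gradient map is passive. Each has an excess of passivity on every dyadic time scale. A sample that is held for $\tau$ steps degrades passivity, and a batch of $H\tau^2$ makes the degradation smaller than the excess. Such a batch costs about $\tau$ and is drawn once in $2\tau$ steps, so all scales cost the same.
\end{rem}

\subsection{Event-Driven Choice of the Polling Rates}

Under Assumption~\ref{as:cost} the dual functions need not be smooth, and nothing indicates a good vector $p$. The following iteration supplies both smoothness and probabilities. Fix $\kappa\ge1$ and set
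\[
\Lambda=1+\ln(4N),\quad\eta=\frac\kappa{\Lambda LR},\quad\omega(\theta)=\frac RN\cosh\|\theta\| .
\]
Node $i$ stores $y_i,\theta_i,\hat\theta_i\in\mathbb R^m$, and all nodes store a scalar $A$. Initially $y_i=y_i^0$, $\theta_i=\hat\theta_i=0$ and $A=0$. One iteration has four steps.

\emph{Step 1.} Let $a>0$ solve $10a^2=\eta(A+a)$, and put
\[
z_i=y_i^0+\nabla\omega(\theta_i),\quad c_i=\frac{Ay_i+az_i}{A+a},\quad w_i=\eta\,\omega(\hat\theta_i).
\]
Write $W=\sum_iw_i$, $K=1+LW$ and $\|g\|_w^2=\sum_iw_i\|g_i\|^2$.

\emph{Step 2.} For a price $\lambda\in\mathbb R^m$, define
\begin{align*}
\tilde y_i(\lambda)&=\arg\min_v\Big\{\psi_i(v)-\lambda^\top v+\frac{\|v-c_i\|^2}{2w_i}\Big\},\\
\pi(\lambda)&=L\Big(d-\sum_i\tilde y_i(\lambda)\Big),\\
g_i(\lambda)&=\lambda-\pi(\lambda)+\big(c_i-\tilde y_i(\lambda)\big)/w_i .
\end{align*}
Find a price that passes the test
\begin{equation}\label{eq:test}
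2\sqrt W\,\|\lambda-\pi(\lambda)\|\le\|g(\lambda)\|_w .
\end{equation}

\emph{Step 3.} At this price, let $\beta=1/\max\{1,a\max_i\|g_i\|\}$ and update
\begin{gather*}
A^+=A+\beta a,\qquad\theta_i^+=\theta_i-\beta ag_i,\\
y_i^+=\big((1-\beta)Ay_i+\beta(A+a)\tilde y_i\big)/A^+ .
\end{gather*}

\emph{Step 4.} An \emph{event} occurs at node $i$ if
\begin{equation}\label{eq:event}
\|\theta_i^+-\hat\theta_i\|\ge1 .
\end{equation}
In that case the node resets $\hat\theta_i$ to $\theta_i^+$.

\begin{lem}\label{lem:outer}
Let Assumption~\ref{as:cost} hold, and perform $k^*=\lceil\Lambda N+7\Lambda T/\sqrt\kappa\rceil$ iterations with any prices that pass \eqref{eq:test}. Then $K\le7\kappa$ throughout, at most $N\sqrt{\Lambda k^*}$ events occur in total, and the final $y$ satisfies $P(y)\le F^*+\epsilon$.
\end{lem}

\textbf{Proof.} See the Appendix.\endprf

\vspace{2mm}
Step 2 fits Theorem~\ref{thm:epoch}. Indeed, $\tilde y_i(\cdot)$ is the gradient of the conjugate of a $1/w_i$-strongly convex function, and this conjugate is $w_i$-smooth. With $p_i=w_i/W$, there are thus convex 1-smooth functions $\phi_i$ such that
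\[
\nabla\phi_i(\lambda)=\frac1K\Big(\lambda-Ld+\frac L{p_i}\tilde y_i(\lambda)\Big).
\]
Their average $\phi=\sum_ip_i\phi_i$ is $1/K$-strongly convex, and $\nabla\phi(\lambda)=(\lambda-\pi(\lambda))/K$. Let $\lambda^\circ$ be its minimizer, and let $\lambda^{\rm in}=L(d-\sum_ic_i)$.

\begin{lem}\label{lem:test}
If $\|\lambda-\lambda^\circ\|\le\|\lambda^{\rm in}-\lambda^\circ\|/(3K^2)$, then $\lambda$ passes \eqref{eq:test}.
\end{lem}

\textbf{Proof.} Put $g^\circ=g(\lambda^\circ)$ and $\delta=\|\lambda-\lambda^\circ\|$. Since $\pi(\lambda^\circ)=\lambda^\circ$, we have $\lambda^\circ-\lambda^{\rm in}=L\sum_iw_ig_i^\circ$. This vector has norm at most $L\sqrt W\|g^\circ\|_w$. As $LW\le K$, the hypothesis gives $\sqrt WK\delta\le\|g^\circ\|_w/3$.

The map $\lambda\mapsto\lambda-\tilde y_i(\lambda)/w_i$ is nonexpansive and $\pi$ is $LW$-Lipschitz. Hence $\|g_i(\lambda)-g_i^\circ\|\le K\delta$ and $\|\lambda-\pi(\lambda)\|\le K\delta$. The left side of \eqref{eq:test} is therefore at most $\frac23\|g^\circ\|_w$, and the right side is at least this number.\endprf

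\begin{thm}\label{thm:upper}
Under Assumptions~\ref{as:cost} and~\ref{as:known}, in every dimension and for every $\epsilon>0$, a span protocol solves \eqref{eq:problem} with
\[
O\big((\Gamma T+N^{5/2})\log^{9/2}N\big)
\]
triggerings in expectation.
\end{thm}

\textbf{Proof.} Take $\kappa=N^3/\Gamma^2$, which lies in $[N,N^2]$. Perform $k^*$ iterations and output \eqref{eq:output}. Lemmas~\ref{lem:reduce} and~\ref{lem:outer} give feasibility and accuracy.

The initial weights are known to all nodes. After each event, the new weight is collected by one full poll and distributed by another. Simultaneous events are served in order of index. Every node thus knows $p$ and can generate the lists $S_t$ from the common random sequence. Since $k^*\ge\Lambda N$, the events cost
\[
O\big(N^2\sqrt{\Lambda k^*}\big)=O\big(N^{3/2}k^*\big)
\]
triggerings in total.

In Step 2, node 1 runs successive epochs from $\lambda^{\rm in}$ and checks \eqref{eq:test} after each. Equation \eqref{eq:est} takes one poll of the nodes listed in $S_t$. The gradient $\hat G_0$ and the test take $O(1)$ full polls. By Lemma~\ref{lem:poll}, Theorem~\ref{thm:epoch} and $K\le7\kappa$, an epoch costs $O(N^{3/2}\log^{5/2}N)$ triggerings.

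Condition on the earlier iterations. If $j$ epochs are run, their output satisfies
\[
\E\|\lambda-\lambda^\circ\|^2\le K2^{-j}\|\lambda^{\rm in}-\lambda^\circ\|^2 .
\]
By Lemma~\ref{lem:test} and Markov's inequality, more than $j$ epochs are needed with probability at most $9K^52^{-j}$. The expected number of epochs is thus $O(\log N)$. Computing and distributing $d$, $\lambda^{\rm in}$, $\beta$ and the sum in \eqref{eq:output}, and checking for events, takes $O(1)$ further full polls per iteration. The expected total is $O(k^*N^{3/2}\log^{7/2}N)$, where $k^*=O((N+\Gamma TN^{-3/2})\log N)$.

It remains to check that $\tilde y_i(\lambda)$ lies in the memory of node $i$. Let $x$ minimize the smooth, strongly convex function
\[
\tfrac12\|x-c_i-w_i\lambda\|^2+(w_i-1/l_i)f_i(x).
\]
Then $x$ is a limit of gradient iterations inside the memory. The point $v=x-\nabla f_i(x)/l_i$ satisfies $\nabla f_i(x)\in\partial\psi_i(v)$ and $v+w_i\nabla f_i(x)=c_i+w_i\lambda$. Hence $v=\tilde y_i(\lambda)$.\endprf

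\begin{rem}
Local constraints and nonsmooth costs can be admitted at all nodes but one, if proximal steps are available. For a closed proper convex $f_i$, put $1/l_i=0$, $\psi_i=f_i$, $y_i^0=d_i$ and $y_i^*=x_i^*$. The analysis of the iteration is unchanged, with $AP(y)$ read as zero when $A=0$.
\end{rem}

\subsection{Time-Triggered Communication and Unknown Links}

\begin{thm}\label{thm:other}
Let Assumption~\ref{as:cost} hold. In every dimension and for every $\epsilon>0$, problem \eqref{eq:problem} is solved by
\begin{enumerate}
\item[(i)] a deterministic time-triggered span protocol with $O(N(T+N)\log N)$ triggerings, under Assumption~\ref{as:known};
\item[(ii)] a deterministic span protocol with $O(N(T+N)\log^2N)$ data triggerings and $O(N^2(T+N)\log^2N)$ triggerings in all, under Assumption~\ref{as:unknown};
\item[(iii)] a span protocol with $O((N^{3/2}T+N^{7/2})\log^{9/2}N)$ expected triggerings in all, under Assumption~\ref{as:unknown}.
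\end{enumerate}
\end{thm}

\textbf{Proof.} See the Appendix.\endprf

\subsection{Lower Bounds}

We first express $\Gamma$ through pairs of nodes. A set $U$ \emph{joins} a pair if both its nodes lie in one strong component of $\G[U]$. For a nonempty family $\mathcal P$ of disjoint pairs, let $\delta(\mathcal P)$ be the minimum of $|U|$ divided by the number of pairs joined, over all $U$ that join at least one. The next lemma uses a greedy argument familiar from Steiner tree approximation \cite{klein}.

\begin{lem}\label{lem:pairs}
Some family satisfies $\delta(\mathcal P)\sqrt{|\mathcal P|}\ge\Gamma/7$.
\end{lem}

\textbf{Proof.} Let $\Gamma'$ be the maximum of the left side. Given $b$ disjoint pairs, some set joins $b'\ge1$ of them and has size at most
\[
\Gamma'b'/\sqrt b\le2\Gamma'\big(\sqrt b-\sqrt{b-b'}\big).
\]
Repeat this on the remaining pairs and take the union. All $b$ pairs are then joined by at most $2\Gamma'\sqrt b$ nodes.

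Now let $|S|\ge2$. Pair up the nodes of $S$, with at most one left over, and join all pairs. Discard one node of each pair and repeat until one node remains. Round $j=0,1,\dots$ has at most $|S|2^{-j}$ pairs. The union of all sets used has $S$ in one strong component, so
\[
\st(S)\le2\Gamma'\sqrt{|S|}\sum_{j\ge0}2^{-j/2}\le7\Gamma'\sqrt{|S|}.
\]
For $|S|=1$ the same bound holds because $\Gamma'\ge2$.\endprf

\begin{thm}\label{thm:lower}
Fix any $l_1,\dots,l_N,R,\epsilon$ with $T\ge30\sqrt N$, and let $m\ge T\sqrt N$. The following statements hold for span protocols that solve \eqref{eq:problem}, with quadratic instances satisfying Assumption~\ref{as:cost}.
\begin{enumerate}
\item[(i)] For every strongly connected $\G$, there is an instance on which every protocol makes $\Omega(\Gamma T/\log N)$ data triggerings almost surely, for every graph sequence allowed by Assumption~\ref{as:known}.
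\item[(ii)] For every such graph sequence and every time-triggered protocol, there is an instance on which it makes at least $NT/80$ triggerings with probability at least $1/2$.
\item[(iii)] On the fixed directed ring, there is an instance on which every protocol makes at least $NT/40$ data triggerings almost surely.
\end{enumerate}
\end{thm}

\textbf{Proof.} See the Appendix.\endprf

\vspace{2mm}
Let $C_{\rm et}$ be the optimal worst-case expected number of triggerings of a span protocol under Assumptions~\ref{as:cost} and~\ref{as:known}. Let $C_{\rm tt}$ be the same quantity for time-triggered span protocols. Let $C_{\rm u}$ be the optimal worst-case expected number of data triggerings of a span protocol under Assumptions~\ref{as:cost} and~\ref{as:unknown}. The directed ring satisfies Assumption~\ref{as:unknown}, so Theorems~\ref{thm:upper}--\ref{thm:lower} combine as follows.

\begin{cor}\label{cor:main}
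If $T\ge30N^2$ and $m\ge T\sqrt N$, then for every strongly connected $\G$,
\begin{align*}
\Omega(\Gamma T/\log N)&\le C_{\rm et}\le O(\Gamma T\log^{9/2}N),\\
\Omega(NT)&\le C_{\rm tt}\le O(NT\log N),\\
\Omega(NT)&\le C_{\rm u}\le O(NT\log^2N).
\end{align*}
In particular, $C_{\rm tt}/C_{\rm et}$ equals $N/\Gamma$ up to powers of $\log N$.
\end{cor}

\section{Examples}\label{sec:4}

We evaluate Corollary~\ref{cor:main} on three families, under its hypotheses and ignoring powers of $\log N$.

\emph{Directed ring.} Joining any two nodes takes the whole ring, so $\Gamma=N/\sqrt2$. No triggering rule improves the worst-case order of a time-triggered scheme.

\emph{Grids.} Consider a bidirectional grid with $r$ rows and $s\ge r$ columns, so that $N=rs$. Two opposite corners give $\Gamma\ge s/\sqrt2$. Conversely, let $|S|=b$ and $h=\lceil\sqrt{N/b}\rceil$. Take one row and the columns $1,1+h,1+2h,\dots$. Connect each node of $S$ horizontally to one of these columns. This uses at most
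\[
s+(N/h+r)+b(h-1)\le4s\sqrt b
\]
nodes, so $\Gamma\le4s$. The saving from event-triggering is therefore the width $r$ of the grid, although all degrees are at most four. On a square grid with $l_i=l$ we have $L=l/N$, and the two counts are
\[
C_{\rm et}\approx R\sqrt{l/\epsilon},\qquad C_{\rm tt}\approx\sqrt N\,R\sqrt{l/\epsilon}.
\]

\emph{Small diameter.} If $\G$ has diameter $D$, then $\st(S)\le\min\{N,2D|S|\}$, whence $\Gamma\le\sqrt{2DN}$. Every digraph of logarithmic diameter, such as a de Bruijn digraph, attains the largest possible saving $\sqrt N$.

\section{Conclusion}\label{sec:5}

For span protocols at high accuracy and in high dimension, the number $\Gamma$ determines, up to logarithms, both the triggering cost of smooth convex resource allocation over known recurrent links and the advantage of events over time-triggered schedules. Arbitrarily long disconnections do not change these counts.

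The results are statements about order of growth. The logarithmic factors are large, and we do not claim a practical gain on small networks. Optimality is not settled at low accuracy, in low dimension, or outside the span model. Under Assumption~\ref{as:unknown}, if triggerings that change only scalars are also counted, a gap remains between $NT$ and $N^{3/2}T$.

\appendix

\section*{Proof of Theorem~\ref{thm:epoch}}

Minimality of $H$ gives $H=O(\log(2K))$ and $n\le36H\sqrt K$. Each power of two below $n$ contributes $n/2$ to $\sum_t\tau_t$. Hence $\sum_t\sqrt{b_t}\le H^{3/2}n/2$, which is the second claim.

Write $G_t=\nabla\phi(\lambda_t)$, $G_I=\sum_{t\in I}G_t$ and $\Delta=\phi(\lambda_0)-\min\phi$. The two excess terms are
\[
\mathcal B=\sum_{t=1}^{n-1}\sum_{2^j\le\tau_t}D_\phi(\lambda_{t-2^j},\lambda_t),\qquad
\mathcal Q=\sum_{I\in\mathcal D}\|G_I\|^2 .
\]

\emph{The multiplier.} We have
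\[
G_t^\top(\lambda_t-\lambda_s)=\phi(\lambda_t)-\phi(\lambda_s)+D_\phi(\lambda_s,\lambda_t).
\]
For each $j=0,\dots,H-2$, the function values telescope along the multiples of $2^j$. Therefore
\begin{equation}\label{eq:mult}
\sum_{t=1}^{n-1}\sum_{2^j\le\tau_t}G_t^\top(\lambda_t-\lambda_{t-2^j})\ge\mathcal B-(H-1)\Delta .
\end{equation}
Let $\lambda^\circ$ minimize $\phi$. Then $\|\lambda_0-\lambda^\circ\|^2\le2K\Delta$, and $\|G_{[0,n)}\|^2\le\mathcal Q$. Splitting $\lambda_t-\lambda_0$ at $\lambda^\circ$ and using convexity gives
\begin{equation}\label{eq:anchor}
\frac1n\sum_{t=0}^{n-1}G_t^\top(\lambda_t-\lambda_0)\ge\phi(\bar\lambda)-\min\phi-\frac{\sqrt{2K\Delta\mathcal Q}}n .
\end{equation}

\emph{The integrators.} Put $e_t=\hat G_t-G_t$ and $X=\sum_{r<t}\nu(r,t)e_r^\top G_t$. Expanding the squares gives
\[
\mathcal Q=2\sum_{s<t}\nu(s,t)G_s^\top G_t+H\sum_{t=0}^{n-1}\|G_t\|^2 .
\]
Also,
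\begin{align*}
G_t^\top\hat G_{t-1}&\ge\tfrac12\|G_t\|^2-\tfrac12\|G_t-\hat G_{t-1}\|^2\\
&\ge\tfrac12\|G_t\|^2-\|G_t-G_{t-1}\|^2-\|e_{t-1}\|^2 .
\end{align*}
By \eqref{eq:coco}, $\|G_0\|^2\le2\Delta$ and $\sum_t\|G_t-G_{t-1}\|^2\le2\mathcal B$. Thus \eqref{eq:u} yields
\begin{equation}\label{eq:bank}
\sum_{t=1}^{n-1}G_t^\top u_t\ge\frac{\mathcal Q}2-H\Delta-2H\mathcal B-H\sum_t\|e_t\|^2+X .
\end{equation}

\emph{The sampling error.} For $s\ge1$, put $\xi_s=e_s-e_{s-\tau_s}$ and $I_s=[s,s+\tau_s)\in\mathcal D$. The points $\lambda_0,\dots,\lambda_s$ are determined before $S_s$ is drawn. By \eqref{eq:est}, the $\xi_s$ are therefore martingale differences. Applying \eqref{eq:coco} to each $\phi_i$ gives
\[
\E\|\xi_s\|^2\le\frac2{b_s}\,\E D_\phi(\lambda_{s-\tau_s},\lambda_s).
\]
Consequently,
\begin{equation}\label{eq:Xi}
\Xi:=\sum_s\tau_s^2\,\E\|\xi_s\|^2\le\frac2H\,\E\mathcal B .
\end{equation}
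Since $e_0=0$, deleting the binary digits of $r$ one at a time shows that $e_r=\sum_{s:\,r\in I_s}\xi_s$. By orthogonality,
\begin{equation}\label{eq:esum}
\E\sum_r\|e_r\|^2=\sum_s\tau_s\E\|\xi_s\|^2\le\Xi .
\end{equation}
The same representation gives
\[
X=\sum_s\xi_s^\top\sum_{r\in I_s}\ \sum_{I\in\mathcal D:\,r\in I}\big(G_I-G_{I\cap[0,s)}-G_{I\cap[s,r]}\big).
\]
The vectors $G_{I\cap[0,s)}$ are determined before $S_s$ is drawn, so they contribute nothing to $\E X$.

The set $I\cap[s,r]$ is an initial segment of the dyadic interval $I\cap I_s$. The binary expansion of its length splits it into dyadic intervals $J\subseteq I_s$ of strictly decreasing lengths. Each such piece satisfies $0\le r-\max J<|J|$. For fixed $s$, a given $J$ thus occurs for at most $|J|$ values of $r$, and for at most $H$ intervals $I$ for each of them. The terms $G_I$ give $G_J$ the further coefficient $|J\cap I_s|$. It follows that
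\[
\E X=\E\sum_{J\in\mathcal D}G_J^\top\sum_s\alpha_{sJ}\xi_s
\]
with deterministic coefficients such that $|\alpha_{sJ}|\le H|J|$ if $J\subseteq I_s$, $\alpha_{sJ}=\tau_s$ if $J\supsetneq I_s$, and $\alpha_{sJ}=0$ otherwise. As $\sum_{J\subseteq I_s}|J|^2\le2\tau_s^2$, we have $\sum_J\alpha_{sJ}^2\le3H^2\tau_s^2$. Young's inequality and orthogonality now give
\begin{equation}\label{eq:X}
\E X\ge-\tfrac14\E\mathcal Q-3H^2\Xi .
\end{equation}
Combining \eqref{eq:bank}--\eqref{eq:X}, we obtain
\begin{equation}\label{eq:bank2}
\E\sum_tG_t^\top u_t\ge\tfrac14\E\mathcal Q-H\Delta-10H\,\E\mathcal B .
\end{equation}

\emph{The interconnection.} Multiply \eqref{eq:lambda} by $G_t^\top$, sum over $t$, and take expectations. After inserting \eqref{eq:mult}, \eqref{eq:anchor} and \eqref{eq:bank2}, the terms in $\mathcal B$ cancel. This leaves
\begin{align*}
&4H\big(\E\phi(\bar\lambda)-\min\phi\big)\\
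&\quad\le H\Delta+\E\Big[\frac{4H}n\sqrt{2K\Delta\mathcal Q}-\frac{\mathcal Q}{40H}\Big]\\
&\quad\le H\Delta\Big(1+\frac{320H^2K}{n^2}\Big)\le2H\Delta,
\end{align*}
because $n^2\ge324H^2K$.\endprf

\section*{Proof of Lemma~\ref{lem:outer}}

Put $r_i=y_i^*-y_i^0$ and consider the storage function
\[
V=A\big(P(y)-F^*\big)+\sum_i\big(\omega(\theta_i)-\theta_i^\top r_i\big).
\]
Its initial value is $R$. We estimate its change in one iteration.

The optimality condition for $\tilde y_i$ says that $g_i+\pi\in\partial\psi_i(\tilde y_i)$. Hence $g\in\partial P(\tilde y)$. By \eqref{eq:test},
\[
g^\top(c-\tilde y)=\sum_iw_ig_i^\top\big(g_i-(\lambda-\pi)\big)\ge\tfrac12\|g\|_w^2 .
\]
Write $Z=a^2\sum_i\omega(\hat\theta_i)\|g_i\|^2$, so that $(A+a)\|g\|_w^2=10Z$. Convexity of $P$ gives
\begin{align*}
&A^+\big(P(y^+)-F^*\big)-A\big(P(y)-F^*\big)\\
&\quad\le\beta\big[(A+a)P(\tilde y)-AP(y)-aP(y^*)\big]\\
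&\quad\le\beta g^\top\big[(A+a)(\tilde y-c)+a(z-y^*)\big]\\
&\quad\le-5\beta Z+\beta a\,g^\top(z-y^*).
\end{align*}

The function $\omega$ satisfies $\nabla^2\omega(\theta)\le\omega(\theta)I$ and $\omega(\theta')\le\mathrm e^{\|\theta'-\theta\|}\omega(\theta)$. Step 4 ensures $\|\theta_i-\hat\theta_i\|\le1$, and Step 3 ensures $\|\theta_i^+-\theta_i\|\le1$. On the segment from $\theta_i$ to $\theta_i^+$, the Hessian is thus at most $8\omega(\hat\theta_i)I$. Since $\nabla\omega(\theta_i)-r_i=z_i-y_i^*$, the sum in $V$ increases by at most
\[
-\beta a\,g^\top(z-y^*)+4\beta^2Z .
\]
Add the two estimates, and use $\beta\le1$ and $\omega\ge R/N$. The result is
\begin{equation}\label{eq:diss}
V^+-V\le-\beta^2Z\le-\frac RN\sum_i\|\theta_i^+-\theta_i\|^2 .
\end{equation}

Next, we claim that $\theta^\top r_i\le\|r_i\|\ln(4N)+\omega(\theta)/2$ for all $\theta$. Let $s=\|\theta\|-\ln(4N)$. The claim is clear if $s\le0$. Otherwise it follows from $s\|r_i\|\le R\mathrm e^s\le\omega(\theta)/2$.

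Let $\Sigma$ be the sum of $\|\theta_i^+-\theta_i\|^2$ over all nodes and all iterations performed so far. The claim, Lemma~\ref{lem:reduce} and \eqref{eq:diss} give
\begin{equation}\label{eq:budget}
A\big(P(y)-F^*\big)+\frac12\sum_i\omega(\theta_i)+\frac RN\Sigma\le\Lambda R .
\end{equation}
All three terms on the left are nonnegative.

The second term shows that $W\le2\mathrm e\eta\Lambda R=2\mathrm e\kappa/L$. Hence $K\le7\kappa$.

The third term shows that $\Sigma\le\Lambda N$. Each event at node $i$ requires $\theta_i$ to have travelled a distance of at least one since the previous event, or since the start. By the Cauchy--Schwarz inequality, the total distance travelled is at most $\sqrt{Nk^*\Sigma}\le N\sqrt{\Lambda k^*}$. This bounds the number of events.

An iteration with $\beta<1$ adds at least one to $\Sigma$. At least $7\Lambda T/\sqrt\kappa$ iterations therefore have $\beta=1$. Each of them increases $\sqrt A$ by at least $a/(2\sqrt{A+a})=\sqrt{\eta/40}$, and $A$ never decreases. At the end,
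\[
A\ge\eta\Lambda^2T^2/\kappa=\Lambda R/\epsilon .
\]
The first term of \eqref{eq:budget} now gives $P(y)-F^*\le\epsilon$.\endprf

\section*{Proof of Theorem~\ref{thm:other}}

(i) Take $\kappa=1$, so that $K\le7$. In Step 2, apply 33 steps $\lambda\leftarrow\lambda-\nabla\phi(\lambda)$ from $\lambda^{\rm in}$. Each step reduces the distance to $\lambda^\circ$ by the factor $6/7$ or better. Since $(6/7)^{33}<1/147$, Lemma~\ref{lem:test} applies. The individual weights need not be announced, because node $i$ uses only $w_i$ and $W$. The protocol thus consists of a predetermined number $O((T+N)\log N)$ of full polls, and Lemma~\ref{lem:poll} gives the count.

For the other two parts we use \emph{floods}. A flood carries a serial number larger than those of earlier floods. A node adopts it when it sees that number for the first time, unless it has already seen a larger one. A flood costs at most $N$ triggerings. Under Assumption~\ref{as:unknown}, every nonempty proper node set has an outgoing edge that recurs. Hence a flood reaches every node unless it is superseded.

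(ii) It suffices to implement each full poll of part (i) with $O(N\log N)$ data triggerings and $O(N^2\log N)$ triggerings in all. We merge fragments, in the spirit of \cite{ghs}, but rely on no particular link.

A message has three fields: the query, a labelled partial result, and a control field of $O(1)$ integers. The query is flooded in the first field. On adopting it, a node places its own reply in the second field under a label of its own. Labels are never reused. Node 1 maintains a partition of the nodes into groups, initially singletons. Each group has a label, and its \emph{holders} are the nodes that display its combined reply under that label. Each node counts as the holder of its initial singleton, since it eventually receives the query. The holder sets are nonempty and disjoint.

While at least two groups remain, node 1 carries out the following step, using four floods in the control field.
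\begin{enumerate}
\item It names a group with the fewest holders.
\item Any other node that knows this request and receives the group's partial result stores the result and floods its index. Here ``other'' means not a holder of that group. All answers have the same serial number, so each node relays only one. An answer is eventually produced, because a recurrent edge leaves the holder set.
\item Node 1 sends an instruction to the node $v$ whose answer it obtained. If $v$ holds no current group, it \emph{copies} the result and becomes a holder. If $v$ holds another group, it combines the two results under a new label. The two groups are then \emph{merged}, with $v$ as the only holder.
\item Node $v$ floods an acknowledgment.
\end{enumerate}
When one group remains, its holder floods the result. Every reply has entered it exactly once.

When there are $k$ groups, a holder set can grow only if its size is at most $N/k$. Since $k$ never increases, all holder sets then have size at most $N/k+1$. A merge at that stage retires two sets that were built by at most $2N/k$ copies in total. Thus there are $N-1$ merges and at most $\sum_{k=2}^N2N/k\le2N\ln N$ copies. Each step uses at most one data triggering and $O(N)$ other triggerings. The query and the final result add $O(N)$ data triggerings.

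(iii) To poll $S$, pass the query and the running result through the members of $S$ in order and back to node 1. Use one flood for each passage. This costs at most $N(|S|+1)\le2N^{3/2}\sqrt{|S|}$ triggerings, and at most $2N^2$ for a full poll. These are at most $N$ times the bounds of Lemma~\ref{lem:poll} with $\Gamma=\sqrt N$. The proof of Theorem~\ref{thm:upper}, with $\kappa=N^2$, gives the claim.\endprf

\section*{Proof of Theorem~\ref{thm:lower}}

\emph{The instance.} Let $\{u_s,v_s\}$, $s=1,\dots,b$, be disjoint pairs of nodes. Put
\[
n=\Big\lfloor\frac T{5\sqrt b}\Big\rfloor,\qquad q=\Big\lfloor\frac n2\Big\rfloor-1,\qquad\rho=\frac R{2b\sqrt n}.
\]
The hypotheses give $n\ge6$, $bn\le m$ and
\begin{equation}\label{eq:q}
q\ge\frac n4\ge\frac T{40\sqrt b}.
\end{equation}
Choose orthonormal vectors $e_{s,j}$ for $1\le s\le b$ and $1\le j\le n$, and set $e_{s,n+1}=0$. The $j$-th \emph{generator} of chain $s$ is $e_{s,j}-e_{s,j+1}$. Node $u_s$ owns the odd generators of chain $s$, and $v_s$ owns the even ones. Let $E_i$ be the span of the generators owned by node $i$, with $E_i=\{0\}$ for unpaired nodes. Let $\Pi_i$ be the orthogonal projector onto $E_i$. Define
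\[
f_i(x)=\frac{l_i}2\|x-\Pi_ix\|^2,\qquad d_{u_s}=\rho e_{s,1},
\]
and let $d_i=0$ at all other nodes.

The generators of chain $s$ sum to $e_{s,1}$. Giving each node $\rho$ times the sum of its generators is therefore feasible and has cost zero. For this minimizer,
\[
\|x_{u_s}^*-d_{u_s}\|=\|x_{v_s}^*\|=\rho\sqrt{n-1}.
\]
Hence $\sum_i\|x_i^*-d_i\|<R$, and Assumption~\ref{as:cost} holds with $F^*=0$.

\emph{Progress along the chains.} Number the data triggerings of a run $1,\dots,k$ in order of time, breaking ties arbitrarily. Define levels $h_{i,s}$ as follows. Initially $h_{u_s,s}=2$ and all other levels are zero. At a data triggering of node $i'$, every out-neighbor $i$ of $i'$ in $\G$ replaces each $h_{i,s}$ by $\max\{h_{i,s},h_{i',s}\}$. If the result is some $j<n$ and node $i$ owns the $j$-th generator of chain $s$, that level is raised to $j+1$.

The generators of one node have disjoint supports. The span of the vectors $e_{s,j}$ with $j\le h_{i,s}$ is thus invariant under $\Pi_i$, and hence under $\nabla f_i$. By induction it contains the memory of node $i$, whichever links are actually present.

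Call chain $s$ finished if some $h_{i,s}$ reaches $n$. Let $x$ be the output and put $y_i=\Pi_ix_i$. If chain $s$ is unfinished, no $y_i$ involves its last generator $e_{s,n}$. All other generators are orthogonal to $\sum_je_{s,j}$. The vector $d-\sum_iy_i$ then has inner product $\rho$ with $\sum_je_{s,j}$. Its component in chain $s$ therefore has squared norm at least $\rho^2/n$. If $b/2$ or more chains were unfinished, feasibility and \eqref{eq:cs} would give
\[
F(x)\ge\frac L2\Big\|d-\sum_iy_i\Big\|^2\ge\frac{LR^2}{16bn^2}\ge\frac{25}{16}\epsilon .
\]
So more than $b/2$ chains are finished in every successful run.

Fix a finished chain. Let $t_j$ be the first triggering after which its maximal level is $j$, with $t_2=0$. The maximum grows by at most one per triggering. At $t_j$, only the owner of generator $j-1$ has level $j$. To produce level $j+1$, level $j$ must travel from that node to the other node of the pair. It travels along a directed path whose nodes, except possibly the last, trigger in $(t_j,t_{j+1}]$. Consequently, the set of nodes that trigger in $(t_j,t_{j+2}]$ joins the pair. Taking $j=2,4,\dots,2q$ gives $q$ disjoint intervals of this kind, which we call \emph{round trips}.

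\emph{Part (i).} Choose the pairs by Lemma~\ref{lem:pairs} and write $\delta=\delta(\mathcal P)$. The set of all nodes joins every pair, so $\delta b\le N$. With $M=\lceil\log_2(2N)\rceil$, we claim that
\begin{equation}\label{eq:claim}
k\ge\frac{\delta bq}{24M}.
\end{equation}
This is clear if $k\ge Nq$. Otherwise, at least half of the round trips of each finished chain have length at most $2N$. There are then at least $bq/4$ such round trips in total. Every round trip has length at least two, so each of these lengths lies in a class $(2^{h-1},2^h]$ with $1\le h\le M$.

Fix $h$, and consider the windows $(j2^h,(j+2)2^h]\cap[1,k]$ for $j\ge0$. Each triggering lies in at most two windows, and each round trip of class $h$ is contained in some window. A window contains at most three round trips of class $h$ from any one chain. If it contains round trips of $b'$ different chains, the nodes that trigger in it join $b'$ pairs. It then contains at least $\delta b'$ triggerings. Summing over the windows shows that class $h$ has at most $6k/\delta$ round trips. Hence $bq/4\le6kM/\delta$, which is \eqref{eq:claim}. By \eqref{eq:q} and Lemma~\ref{lem:pairs},
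\[
k\ge\frac{\delta\sqrt b\,T}{960M}\ge\frac{\Gamma T}{6720M}.
\]

\emph{Part (ii).} Take $b=1$. Some node has expected count at most $q/2$ among the first $\lfloor Nq/2\rfloor$ entries of the schedule. The schedule does not depend on the instance, so we may choose this node as $u_1$. With probability at least $1/2$, it occurs fewer than $q$ times among those entries. But it must trigger in each of the $q$ round trips. With that probability, the run therefore has at least $Nq/2\ge NT/80$ triggerings.

\emph{Part (iii).} Take $b=1$. On the directed ring, only the set of all nodes joins a pair. Every round trip thus has length at least $N$, and $k\ge Nq\ge NT/40$.\endprf

\begin{rem}
Theorem~\ref{thm:lower} also holds for costs with positive definite Hessians, as assumed in \cite{su}. Add $\frac\sigma2\|\Pi_ix\|^2$ to $f_i$, with $0<\sigma\le\min_il_i$. The subspaces used above remain invariant, and costs do not decrease. The generators are linearly independent, so $x^*$ is the only minimizer for $\sigma=0$. As $\sigma\to0$, the new minimizer tends to $x^*$ and the optimal value tends to zero. The inequalities for $R$ and $\epsilon$ above are strict, so they persist for small $\sigma$.
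\end{rem}

\end{document}
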